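# Optimal Data- and Variance-dependent Regret Bounds for Online Tabular MDPs with Unknown Transitions

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the leading terms of the first-order, second-order, and path-length regret in episodic tabular Markov decision processes (MDPs) with unknown transitions and bandit feedback. With $S$ states, $A$ actions, and horizon $H$, one algorithm has regret $\tilde O(\sqrt{SA(\Lambda+Q_{\rm tr})})$ with high probability against an adaptive adversary, up to an additive term polynomial in $S,A,H$, and $\log T$. Here $\Lambda$ is the smallest of these loss complexities, and $Q_{\rm tr}$ is the cumulative variance of the return caused by the transitions. Thus the optimal known-transition bound survives with one extra term, and we prove that both terms are necessary. The bound implies the optimal small-loss regret $\tilde O(\sqrt{HSAL^\star})$ and the minimax regret $\tilde O(H\sqrt{SAT})$. Under stochastic losses, the same algorithm has variance-aware gap-independent and gap-dependent guarantees. The main tool is a loss forecast calibrated against all first-order errors of the importance weights.

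## 1 Introduction

**Table 1.** Regret under bandit feedback, omitting logarithms and additive terms. Transitions are unknown except in the first row. Here $\Lambda=\min\{L^\star,HT-L^\star,Q_\infty,V_1\}$, $Q_{\rm trans}$ is the transition complexity of Li et al. (2026b), and sums range over suboptimal pairs.

| Reference | Adversarial regime | Stochastic regime |
|---|---|---|
| Li et al. (2026a), known transitions | $\sqrt{SA\Lambda}$ | $\sum H^2/\Delta(s,a)$ |
| Lee et al. (2020) | $\sqrt{HS^2AL^\star}$ | – |
| Dann et al. (2023) | $\sqrt{H^4S^2AT}$ | $H^4S^2A/\Delta_{\min}$ |
| Li et al. (2026b) | $\sqrt{H^3S^2A\Lambda}+\sqrt{S^2AQ_{\rm trans}}$ | $H^4S^2A/\Delta_{\min}$ |
| Li & Tsuchiya (2026), Zhang (2026) | $H\sqrt{SAT}$ (oblivious adversary) | – |
| **This work** | $\sqrt{SA(\Lambda+Q_{\rm tr})}$, hence $\sqrt{HSAL^\star}$ | $\min\{\sqrt{SA\,\mathsf{Var}_{\max}T},\ \sum \mathbb V^c(s)/\Delta(s,a)\}$ |

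In an online episodic MDP, a learner runs one policy in each of $T$ episodes and sees only the losses on its own trajectory. Its performance is compared with that of the best fixed policy. Worst-case regret grows as $\sqrt T$, but one hopes to do better when losses are small, nearly constant, slowly changing, or stochastic.

For known transitions, Li et al. (2026a) obtain $\tilde O(\sqrt{SA\Lambda})$ adversarial regret together with polylogarithmic stochastic regret. They leave unknown transitions as the main open problem. Li et al. (2026b) give a first answer, but their loss term is larger by $\sqrt{H^3S}$, and their stochastic bound depends on the smallest gap. Even the best small-loss bound, due to Lee et al. (2020), is a factor $\sqrt S$ above the lower bound.

That factor was recently removed from the worst-case regret by Kulkarni et al. (2026). Li & Tsuchiya (2026) and Zhang (2026) then reached the minimax rate $H\sqrt{SAT}$ against oblivious adversaries. These methods correct the importance weights using other episodes played with the same or a nearby policy, and their bounds grow as $\sqrt T$ however benign the losses are. This leads to the following question:

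*What is the optimal data-dependent regret under unknown transitions, and can one algorithm attain it while also adapting to the variances and gaps of a stochastic environment?*

### Contributions of This Paper

In Section 4 we prove the bound $\tilde O(\sqrt{SA(\Lambda+Q_{\rm tr})})$ with high probability against adaptive adversaries (Theorem 4.1). Its loss term is the known-transition rate. It improves the small-loss bound of Lee et al. (2020) by $\sqrt S$, and it extends the minimax rate to adaptive adversaries.

The same algorithm has stochastic regret $\tilde O(\sum\mathbb V^c(s)/\Delta(s,a))$ when optimal actions are unique, where $\mathbb V^c(s)=O(H^2)$ is the variance remaining from state $s$ (Theorem 4.2). It also tolerates corruption. It needs no knowledge of the regime or of any complexity measure. All upper bounds carry an additive term $\tilde O(HS^4A^3)$, which we have not optimized.

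The new idea is to leave the importance weights wrong and make their error harmless. The bias of a doubly robust estimator is a sum of products of a weight error and a forecast residual. To first order, the weight error is an affine function of the unknown kernel with known coefficients. We can therefore choose the forecast online so that its residuals are nearly orthogonal to every such function. This guarantee is deterministic and places no restriction on how fast the policy changes.

In Section 5 we give matching lower bounds for each adversarial term. Appendix A credits the existing techniques that we use.

## 2 Preliminaries

**Notation.** The symbols $\lesssim$ and $O(\cdot)$ hide absolute constants, and $\tilde O(\cdot)$ also hides logarithms. Functions are multiplied, divided, and squared entrywise. Given $\delta\in(0,1)$, let $\iota$ be a sufficiently large absolute constant times $\log(2SAT/\delta)$.

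**Episodic tabular MDPs.** The $S$ states are split into nonempty layers $\mathcal S_0=\{s_0\},\dots,\mathcal S_{H-1}$, so $H\le S$. A terminal state $s_H$ forms layer $H$. We write $x=(s,a)$ for a state-action pair, $h(x)$ for its layer, and $\mathcal X$ for the set of pairs. An *edge* is $e=(x,s')$ with $s'$ in the next layer. Whenever $e$, $x$, and $s'$ appear together, they are related in this way. The unknown kernel $P$ assigns probability $P(e)$ to each of the at most $S^2A$ edges.

In episode $t\le T$, where $T\ge2$, the learner runs a policy $\pi_t$. It observes the pairs $x_{t,h}=(s_{t,h},a_{t,h})$ and their losses $\ell_t(x_{t,h})\in[0,1]$. Let $\mathbb I_t(x)$ indicate that $x$ is visited.

A *flow* is a nonnegative unit flow $q$ on the edges from $s_0$ to $s_H$. Put $q(x)=\sum_{s'}q(x,s')$ and $\langle q,f\rangle=\sum_xq(x)f(x)$. A kernel $P'$ and a policy $\pi$ generate a flow $q^{P',\pi}$, their occupancy measure. Conversely, a positive flow is generated by $P'(e)=q(e)/q(x)$ and $\pi(a\mid s)\propto q(s,a)$. We write $p_t=q^{P,\pi_t}$.

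Let $V^{P',\pi}(\cdot;f)$ and $Q^{P',\pi}(\cdot;f)$ be the value and $Q$-functions of $f:\mathcal X\to\mathbb R$. For a function $V$ on states with $V(s_H)=0$, put $P'V(x)=\sum_{s'}P'(x,s')V(s')$ and $V(s,a)=V(s)$. Flow conservation gives, for every flow $q$,
$$\langle q,P'V-V\rangle=-V(s_0)-\sum_e\big(q(e)-P'(e)q(x)\big)V(s').\tag{1}$$
The Bellman equation gives
$$V=V^{P',\pi}(\cdot;f)\quad\Longrightarrow\quad V=V^{P'',\pi}\big(\cdot;f+(P'-P'')V\big).\tag{2}$$

### 2.1 Regimes of Environments

In the *adversarial regime*, $\ell_t$ may depend on $P$ and on all earlier episodes. Let $\mathbb E_t$ condition on everything preceding the trajectory of episode $t$, including $\ell_t$. The regret and pseudo-regret are
$$\mathsf R_T=\max_\pi\sum_t\langle p_t-q^{P,\pi},\ell_t\rangle,\qquad \mathrm{Reg}_T=\max_\pi\mathbb E\sum_t\langle p_t-q^{P,\pi},\ell_t\rangle\le\mathbb E\,\mathsf R_T .$$

In the *stochastic regime with adversarial corruption*, a function $\ell'_t\in[0,1]^{\mathcal X}$ is drawn from a fixed distribution independently of the past. The adversary then changes it into $\ell_t$. The corruption level is
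$$\mathcal C=\mathbb E\sum_{t,h}\max_{x:h(x)=h}|\ell_t(x)-\ell'_t(x)|.$$
Let $\mu(x)$ and $\sigma^2(x)$ be the mean and variance of $\ell'_t(x)$. Let $\pi^\star$ be a deterministic optimal policy for $\mu$, let $V^\star$ be the optimal value function, and let $\Delta=\mu+PV^\star-V^\star\ge0$ be the gaps.

## 3 Complexity Measures in Online MDPs

### 3.1 Complexity in the Adversarial Regime

We use the realized versions of the measures of Li et al. (2026a):
$$L^\star=\min_\pi\sum_t\langle q^{P,\pi},\ell_t\rangle,\qquad Q_\infty=\min_{m\in[0,1]^{\mathcal X}}\sum_{t,h}\max_{x:h(x)=h}(\ell_t(x)-m(x))^2,\qquad V_1=\sum_{t<T}\|\ell_{t+1}-\ell_t\|_1 .$$
Let $\Lambda=\min\{L^\star,HT-L^\star,Q_\infty,V_1\}$.

A constant loss sequence has $\Lambda=0$, yet the kernel must still be learned. A transition term is therefore needed, as Li et al. (2026b) point out. Define
$$\mathsf T^{P',\pi}(f)=\sum_xq^{P',\pi}(x)\,\mathsf{Var}_{s'\sim P'(x,\cdot)}\big[V^{P',\pi}(s';f)\big],\qquad Q_{\rm tr}=\sum_t\mathsf T^{P,\pi_t}(\ell_t).$$
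The quantity $Q_{\rm tr}$ vanishes for deterministic transitions and is at most $\sum_t\max_\pi\mathsf T^{P,\pi}(\ell_t)$.

The map $\mathsf T^{P',\pi}$ is a positive semidefinite quadratic form. It sums the variances of those increments of the Doob martingale of $\sum_hf(x_h)$ that reveal a next state. Hence
$$\mathsf T^{P',\pi}(f)\le\mathbb E^{P',\pi}\Big(\sum_hf(x_h)\Big)^2\le H\langle q^{P',\pi},f^2\rangle.\tag{3}$$

### 3.2 Complexity in the Stochastic Regime

Let $\sigma_{\rm tr}^2(x)=\mathsf{Var}_{s'\sim P(x,\cdot)}[V^\star(s')]$. Set $H_{\rm cor}=1$ if the entries of $\ell'_t$ in different layers are uncorrelated, and $H_{\rm cor}=H$ otherwise. Define
$$\mathsf{Var}_{\max}=\max_\pi\langle q^{P,\pi},\sigma^2+\sigma^2_{\rm tr}\rangle,\qquad \mathbb V^c(s)=\max_{\pi,a}Q^{P,\pi}\big(s,a;H_{\rm cor}\sigma^2+\sigma^2_{\rm tr}\big).$$
The first is the total-variance measure of the stochastic literature (Zhou et al., 2023; Zhang et al., 2024). The second adds transition noise to the conditional variance of Li et al. (2026a).

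## 4 Global Optimization

### 4.1 Algorithm

We run optimistic follow-the-regularized-leader (OFTRL) over flows. The iterate $q_t$ determines a kernel $P_t$ and the policy $\pi_t$. Let $\mathbb P_t$ and $\mathbb Q_t$ be the laws of the path $\tau$ under $(P,\pi_t)$ and $(P_t,\pi_t)$. The learner knows $\mathbb Q_t$. We write $\mathbb Q_t(e\mid x)$ for the probability that $\tau$ uses the edge $e$, in any layer, given that it visits $x$. In this expression $e$ need not start at $x$.

**Confidence intervals and barriers.** Each edge starts with the interval $[\underline P(e),\overline P(e)]=[0,2]$. When the number of visits to $x$ reaches $N\in\{1,2,4,\dots\}$, each edge leaving $x$ receives a new interval
$$\underline P(e)=\Big(\sqrt{\hat P(e)}-2\sqrt{\iota/N}\Big)_+^2,\qquad \overline P(e)=\Big(\sqrt{\hat P(e)}+2\sqrt{\iota/N}\Big)^2,$$
where $\hat P(e)$ is the empirical frequency. Write $[\underline P_t,\overline P_t]$ for the latest intervals before episode $t$, and $\gamma_t(e)=1-\underline P_t(e)/\overline P_t(e)$.

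We keep a growing collection $(\lambda_i)_{i\in I_t}$ of linear forms, each at most $1$ on flows. It contains a *pair form* $\lambda_x(q)=q(x)$ for each $x$. For every interval issued so far, including the initial ones, it also contains two *slack forms*
$$\lambda^-(q)=q(e)-\underline P(e)q(x),\qquad \lambda^+(q)=q(x)-q(e)/\overline P(e).$$
Let $\Omega_t$ be the set of flows with $\lambda_i(q)\ge\epsilon_0:=(2SAT)^{-4}$ for all $i\in I_t$. If it is empty, the learner plays arbitrarily from then on.

**Loss estimator.** Let $\mathsf{Adv}_t[f]=Q^{P_t,\pi_t}(\cdot;f)-V^{P_t,\pi_t}(\cdot;f)$. Given a forecast $n_t\in[0,1]^{\mathcal X}$, put $v_t=V^{P_t,\pi_t}(\cdot;n_t)$ and $r_t=\ell_t-n_t$. Define
$$\varepsilon_{t,h}=r_t(x_{t,h})+v_t(s_{t,h+1})-P_tv_t(x_{t,h}),\qquad \hat\varepsilon_t(x)=\frac{\mathbb I_t(x)\varepsilon_{t,h(x)}}{q_t(x)},\qquad g_t=\mathsf{Adv}_t[n_t]+\hat\varepsilon_t.\tag{4}$$
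Dividing by $q_t$ instead of $p_t$ creates the bias $\frac{p_t-q_t}{q_t}(r_t+d_t)$, where $d_t=(P-P_t)v_t$. The part with $d_t$ is of second order in the model error. The forecast is designed to remove the part with $r_t$.

**Loss prediction.** The OFTRL hint $m_t(x)$ combines two experts: the mean of the losses observed at $x$, and the last such loss. Both are initially $0$. They are averaged by exponential weights with rate $1/2$ on their squared errors at visits to $x$.

**Calibrated forecast.** The first-order approximation of $(p_t(x)-q_t(x))/p_t(x)$ is
$$\bar\xi_t(x)=\sum_e\mathbb Q_t(e\mid x)\,\xi_t(e),\qquad \xi_t(e)=\frac{P(e)-P_t(e)}{\overline P_t(e)}.$$
We have $\bar\xi_t(x)/q_t(x)=\phi_t(x)^\top(P,1)$ for the known feature vector
$$\phi_t(x)=\frac1{q_t(x)}\bigg(\Big(\frac{\mathbb Q_t(e\mid x)}{\overline P_t(e)}\Big)_e,\ -\sum_e\frac{\mathbb Q_t(e\mid x)P_t(e)}{\overline P_t(e)}\bigg).$$
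For each $x$, suppressed from the notation, define
$$\Sigma_t=\mathrm{Id}+\sum_{t'\le t}\mathbb I_{t'}\phi_{t'}\phi_{t'}^\top,\qquad \zeta_t=\sum_{t'\le t}\mathbb I_{t'}r_{t'}\phi_{t'},\qquad \kappa_t=\phi_t^\top(\Sigma_{t-1}+\phi_t\phi_t^\top)^{-1}\zeta_{t-1}.$$
Calibration must not increase the prediction error or the transition variance by much. We protect these with the convex penalties $J_{t,1}(n)=\langle q_t,(n-m_t)^2\rangle$ and $J_{t,2}(n)=\mathsf T^{P_t,\pi_t}(n)$. With $\theta=1/(8H^5)$ and $w_{1,1}=w_{1,2}=1$, choose
$$n_t\in\operatorname*{arg\,min}_{n\in[0,1]^{\mathcal X}}\Big\{\theta\sum_{j=1}^2w_{t,j}J_{t,j}(n)-2\langle q_t,\kappa_tn\rangle\Big\}.\tag{5}$$
After the episode, update
$$w_{t+1,j}=w_{t,j}(1+\theta\Gamma_{t,j}),\qquad \Gamma_{t,j}=-\langle\mathbb I_t,r_t\nabla_{t,j}\rangle,\qquad \nabla_{t,j}(x)=\frac{1}{q_t(x)}\frac{\partial J_{t,j}}{\partial n(x)}(n_t).\tag{6}$$
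We write $c_t=n_t-m_t$.

**Learning rates and bonuses.** These depend on an expansion of $g_t-m_t$ in the forms $\lambda_i$. The two latest slack forms of an edge satisfy
$$q(e)-P_t(e)q(x)=\omega_t(e)\Big(\frac{\lambda^-(q)}{\lambda^-(q_t)}-\frac{\lambda^+(q)}{\lambda^+(q_t)}\Big),\qquad \omega_t(e)=\frac{q_t(x)}{\frac1{P_t(e)-\underline P_t(e)}+\frac1{\overline P_t(e)-P_t(e)}}\le\gamma_t(e)q_t(e).$$
Together with (1), this gives two expansions, $j=1,2$, valid on all flows:
$$\langle q,g_t-m_t\rangle=\text{const}+\sum_{i\in I_t}z^{(j)}_{t,i}\frac{\lambda_i(q)}{\lambda_i(q_t)}.\tag{7}$$
The pair coefficients are
$$z^{(1)}_{t,x}=q_t(x)(c_t+\hat\varepsilon_t)(x),\qquad z^{(2)}_{t,x}=q_t(x)\big(c_t+\mathsf{Adv}_t[\hat\varepsilon_t]\big)(x).$$
The latest forms $\lambda^-$ and $\lambda^+$ of $e$ have coefficients $\omega_t(e)W^{(j)}_t(s')$ and $-\omega_t(e)W^{(j)}_t(s')$, where $W^{(1)}_t=-v_t$ and $W^{(2)}_t=V^{P_t,\pi_t}(\cdot;\hat\varepsilon_t)-v_t$. All other coefficients are zero.

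The first expansion suits adversarial losses, and the second suits gaps. We use whichever has cost less so far:
$$j_t\in\operatorname*{arg\,min}_j\Phi^{(j)}_{t-1},\qquad \Phi^{(j)}_t=\sum_x\Big(\sum_{t'\le t:\,j_{t'}=j}\big(z^{(j)}_{t',x}\big)^2\Big)^{1/2},\qquad z_{t,i}=z^{(j_t)}_{t,i}.$$
Over the episodes $t'\le t$ with $i\in I_{t'}$, let
$$Z_{t,i}=\sum z_{t',i}^2,\qquad Y_{t,i}=1+\sum\frac{z_{t',i}^2}{\lambda_i(q_{t'})^2},\qquad \rho_{t,i}=\max\frac1{\lambda_i(q_{t'})},$$
where empty sums and maxima are $0$. The barrier weights and cumulative bonuses are
$$\beta_{t,i}=6C_i+\sqrt{Z_{t-1,i}},\qquad B_{t,i}=3\sqrt\iota\big(\sqrt{Y_{t,i}}-1\big)+2C_i\rho_{t,i}.$$
Here $C_i=14H^2\iota$ for slack forms. For pair forms, $C_x$ is a sufficiently large absolute constant times $HS^3A^2\iota^2$.

> **Algorithm 1: Global optimization with calibrated forecasts.** For $t=1,\dots,T$:
>
> 1. Compute
> $$q_t\in\operatorname*{arg\,min}_{q\in\Omega_t}\Big\{\Big\langle q,\sum_{t'<t}g_{t'}+m_t\Big\rangle+\sum_{i\in I_t}\Big(\beta_{t,i}\log\frac1{\lambda_i(q)}-B_{t-1,i}\lambda_i(q)\Big)\Big\}.$$
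> 2. Read off $(P_t,\pi_t)$ from $q_t$, and compute $n_t$ by (5).
> 3. Run $\pi_t$, and compute $g_t$ by (4).
> 4. Update the predictor, forecaster, barrier weights, bonuses, and intervals.

Each episode requires dynamic programming, linear algebra, and two convex programs of size polynomial in $S$, $A$, and $\log T$. As is customary, we assume that these programs are solved exactly.

### 4.2 Regret Upper Bounds

Let $R_0=HS^4A^3\iota^3$. The proofs are in Appendices B and C.

**Theorem 4.1.** *In the adversarial regime, with probability at least $1-\delta$, Algorithm 1 satisfies*
$$\mathsf R_T\lesssim\iota\sqrt{SA\big(\min\{L^\star,HT-L^\star,Q_\infty,V_1\}+Q_{\rm tr}\big)}+R_0 .$$
*On the same event, $\mathsf R_T\lesssim\iota\sqrt{HSAL^\star}+R_0\le\iota H\sqrt{SAT}+R_0$.*

**Theorem 4.2.** *Let $\delta=1/T$. In the stochastic regime with adversarial corruption, Algorithm 1 satisfies*
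$$\mathrm{Reg}_T\lesssim\iota\sqrt{SA(\mathsf{Var}_{\max}T+H\mathcal C)}+R_0 .$$
*If $\Delta(s,a)>0$ for all $a\ne\pi^\star(s)$, it also satisfies*
$$\mathrm{Reg}_T\lesssim U+\sqrt{(U+H^3SA\iota^2)\,\mathcal C}+R_0,\qquad U=\sum_s\sum_{a\ne\pi^\star(s)}\frac{\mathbb V^c(s)\,\iota^2}{\Delta(s,a)} .$$

## 5 Regret Lower Bounds

The next theorem follows from reductions to multi-armed bandits, given in Appendix D.

**Theorem 5.1.** *Let $A\ge2$, $S\ge8H$, $H\ge2\lceil\log_AS\rceil+2$, $SA\le T_0\le T$, and $0<w\le H^2T$. For every learner there are instances of each of the following kinds.*

1. *$Q_{\rm tr}=0$, $\max\{L^\star,Q_\infty,V_1\}\le2T_0$, and $\mathrm{Reg}_T\gtrsim\sqrt{SAT_0}$. The same holds with $HT-L^\star$ in place of $L^\star$.*
2. *$\Lambda=0$, $Q_{\rm tr}\le w$, and $\mathrm{Reg}_T\gtrsim\sqrt{SAw}$. This instance is stochastic, with $\mathsf{Var}_{\max}T\le w$.*
3. *$L^\star\le HT_0$ and $\mathrm{Reg}_T\gtrsim H\sqrt{SAT_0}$.*

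Every leading term in Theorem 4.1 is therefore tight up to logarithmic factors, as is the variance term in the first bound of Theorem 4.2. Part 1 holds even with a known kernel. For adaptive adversaries, it closes the $\sqrt{SA/H}$ gap in the path-length bound of Li et al. (2026a).

## 6 Conclusion

Up to logarithmic factors and an additive polynomial term, unknown transitions add exactly $\sqrt{SAQ_{\rm tr}}$ to the data-dependent regret of tabular MDPs. One algorithm attains this rate and also adapts to stochastic variances and gaps. It remains open to reduce $R_0$, to allow several optimal actions in the gap-dependent bound, and to obtain the same guarantees by policy optimization.

## A Further Discussion of Related Work

**Online MDPs.** Optimization over the flows of a confidence set is due to Rosenberg & Mansour (2019) and Jin et al. (2020). Li & Tsuchiya (2026) and Zhang (2026) add temporal-difference corrections to the loss, as we do in (4). The former also place barriers on the slacks, and the latter reduces transition errors to second-order terms.

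**Data-dependent and best-of-both-worlds bounds.** Log-barrier OFTRL with coordinatewise learning rates follows Wei & Luo (2018), Ito (2021), and Li et al. (2026a). Our second expansion uses the loss shifting of Jin et al. (2021). Cancelling bias by a negative term proportional to $\rho_{T,i}$ follows Lee et al. (2020) and Jin et al. (2023).

**Calibration.** The estimator (4) has the doubly robust form (Dudík et al., 2011). Making residuals orthogonal to inverse propensities is the principle of targeted learning (van der Laan & Rubin, 2006). Kim et al. (2022) do this for a class of propensities in a batch setting. Our online construction is a form of defensive forecasting (Vovk et al., 2005; Perdomo & Recht, 2025). To our knowledge, its use against occupancy errors, with the variance protection in (5), is new.

**Gap-dependent bounds.** For purely stochastic MDPs, variance-aware bounds appear in Simchowitz & Jamieson (2019), Chen et al. (2025), and Zhang, Xue & Zheng (2026). The first two charge optimal pairs a term in $1/\Delta_{\min}$. Xu et al. (2021) avoid this term under unique optimal actions, without variance adaptivity. These works do not address adversarial losses.

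## B Regret Analysis of Optimistic Follow-the-Regularized-Leader

**Lemma B.1.** *Let $X_t$ be determined by the end of episode $t$, with $|X_t|\le b_t$. Suppose that $1\le b_1\le\dots\le b_T\le(2SAT)^6$ and that $b_t$ is determined before the trajectory of episode $t$. With probability at least $1-O(\log(2SAT))e^{-\iota}$,*
$$\Big|\sum_t(X_t-\mathbb E_tX_t)\Big|\le3\sqrt{\iota\sum_tX_t^2}+4b_T\iota .$$
*If also $X_t\ge0$, then on this event each of $\sum_tX_t$ and $\sum_t\mathbb E_tX_t$ is at most twice the other plus $18b_T\iota$.*

*Proof.* Fix $\eta>0$ and let $X'_t=X_t\mathbf 1[\eta b_t\le1/2]$. Since $e^{y-y^2}\le1+y$ for $|y|\le1/2$, the process $\exp\sum_t(\eta X'_t-\eta^2X_t'^2-\eta\mathbb E_tX'_t)$ is a supermartingale. So $\sum_t(X'_t-\mathbb E_tX'_t)\le\eta\sum_tX_t'^2+\iota/\eta$ except with probability $e^{-\iota}$.

Take a union bound over both signs and $O(\log(2SAT))$ dyadic values of $\eta$. Then choose $\eta\in[\eta^*/2,\eta^*]$, where $\eta^*=\min\{1/(2b_T),(\iota/\sum_tX_t^2)^{1/2}\}$. This proves the first claim. For $X_t\ge0$, the bound is at most $\frac12\sum_tX_t+9b_T\iota$, which gives the second. ∎

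**The good event.** Let $\mathcal G_t$ be the event that $|\sqrt{\hat P(e)}-\sqrt{P(e)}|\le\sqrt{\iota/N}$ for every empirical frequency used before episode $t$. By Chernoff's bound and $\mathrm{kl}(a,b)\ge(\sqrt a-\sqrt b)^2$, each of these inequalities fails with probability at most $2e^{-\iota}$. On $\mathcal G_t$ the set $\Omega_t$ is nonempty, as the first step of Lemma C.4 shows.

Whether $\mathcal G_t$ holds is determined before episode $t$. In every auxiliary sum below, we set the summand of episode $t$ to zero if $\mathcal G_t$ fails. We apply Lemma B.1 to $O(S^2A\log T)$ sequences. The *good event* is that $\mathcal G_T$ and all these inequalities hold. It has probability at least $1-\delta$.

**Size of the coefficients.** For $x=(s,a)$, define
$$\chi_{t,x}(\tau)=\mathbf 1[x\in\tau]-\pi_t(a\mid s)\mathbf 1[s\in\tau],\qquad k_t(x,x')=\mathbb E_{\mathbb Q_t}[\chi_{t,x}\mid x'\in\tau].$$
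Then $|k_t|\le1$, $\sum_x|k_t(x,x')|\le2H$, and $k_t(x,x')=0$ if $h(x')<h(x)$. We have
$$Q^{P_t,\pi_t}(x;\hat\varepsilon_t)=\sum_{h\ge h(x)}\frac{\mathbb Q_t(x_{t,h}\mid x)\,\varepsilon_{t,h}}{q_t(x_{t,h})},$$
and similarly for the value function. Bayes' rule therefore gives
$$z^{(1)}_{t,x}=q_t(x)c_t(x)+\mathbb I_t(x)\varepsilon_{t,h(x)},\qquad z^{(2)}_{t,x}=q_t(x)c_t(x)+\sum_h\varepsilon_{t,h}k_t(x,x_{t,h}).\tag{8}$$
Since $0\le v_t\le H$ and $|\varepsilon_{t,h}|\le H$, it also gives, for a slack form $i$ of the edge $e$,
$$|z^{(j)}_{t,i}|\le H\gamma_t(e)\Big(q_t(e)+\sum_h\mathbb Q_t(e\mid x_{t,h})\Big).\tag{9}$$
All coefficients are thus bounded by $b:=2H^2$, and $C_i\ge7b\iota$ for every $i$.

**Lemma B.2.** *On the good event, for every $u\in\Omega_T$,*
$$\sum_t\langle q_t-u,\mathbb E_tg_t\rangle\le O(\iota)\sum_{i\in I_T}\big(\sqrt{Z_{T,i}}+C_i\big)-\sum_{i\in I_T}C_i\rho_{T,i}\lambda_i(u).$$

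*Proof.* **Bonuses.** Let $y_{t,i}=\lambda_i(q_t)(B_{t,i}-B_{t-1,i})\ge0$. We use $\sqrt Y-\sqrt{Y'}\le(Y-Y')/\sqrt Y$ for $Y\ge Y'$, and the fact that $\lambda_i(q_t)=1/\rho_{t,i}$ whenever $\rho_{t,i}$ increases. These give
$$y_{t,i}\le3\sqrt\iota\,|z_{t,i}|\sqrt{1-Y_{t-1,i}/Y_{t,i}}+2C_i(1-\rho_{t-1,i}/\rho_{t,i}).$$
Hence $|z_{t,i}|+y_{t,i}\le3C_i\le\beta_{t,i}/2$. By Cauchy–Schwarz,
$$\sum_ty_{t,i}\le3\sqrt{\iota Z_{T,i}\log Y_{T,i}}+2C_i(1+\log\rho_{T,i})\lesssim\iota\big(\sqrt{Z_{T,i}}+C_i\big).\tag{10}$$

**OFTRL.** Put $\psi_t=\sum_{i\in I_t}\beta_{t,i}\log(1/\lambda_i)$ and $\tilde g_t(q)=\langle q,g_t\rangle-\sum_i(B_{t,i}-B_{t-1,i})\lambda_i(q)$. Let $F_t=\min_{\Omega_t}(\sum_{t'\le t}\tilde g_{t'}+\psi_t)$ and $F_0=0$. We have $\Omega_t\subseteq\Omega_{t-1}$ and $\psi_t\ge\psi_{t-1}\ge0$ on $\Omega_t$.

For $q\in\Omega_t$ write $\varrho_i=\lambda_i(q)/\lambda_i(q_t)$. First-order optimality of $q_t$ and (7) imply
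$$\sum_{t'\le t}\tilde g_{t'}(q)+\psi_t(q)\ge F_{t-1}+\tilde g_t(q_t)+\sum_i\big[(z_{t,i}-y_{t,i})(\varrho_i-1)+\beta_{t,i}(\varrho_i-1-\log\varrho_i)\big].$$
For $|a|\le\beta/2$, the minimum of $a(\varrho-1)+\beta(\varrho-1-\log\varrho)$ over $\varrho>0$ is $\beta\log(1+a/\beta)-a\ge-a^2/\beta$. Minimizing over $q$ and summing over $t$ gives
$$\sum_t\big(\tilde g_t(q_t)-\tilde g_t(u)\big)\le\psi_T(u)+\sum_{t,i}\Big(\frac{2z_{t,i}^2}{\beta_{t,i}}+y_{t,i}\Big).$$
Since $\beta_{t,i}\ge\sqrt{Z_{t,i}}$, we have $\sum_tz_{t,i}^2/\beta_{t,i}\le2\sqrt{Z_{T,i}}$. Also $\psi_T(u)\le\sum_i\beta_{T,i}\log(1/\epsilon_0)$. With (10), this yields
$$\sum_t\langle q_t-u,g_t\rangle\le O(\iota)\sum_i\big(\sqrt{Z_{T,i}}+C_i\big)-\sum_iB_{T,i}\lambda_i(u).\tag{11}$$

**Concentration.** By (7),
$$\langle q_t-u,\mathbb E_tg_t-g_t\rangle=\sum_i(z_{t,i}-\mathbb E_tz_{t,i})\Big(\frac{\lambda_i(u)}{\lambda_i(q_t)}-1\Big).$$
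For each $i$, Lemma B.1 gives $\sum_t(\mathbb E_tz_{t,i}-z_{t,i})\le3\sqrt{\iota Z_{T,i}}+4b\iota$ and
$$\sum_t\frac{z_{t,i}-\mathbb E_tz_{t,i}}{\lambda_i(q_t)}\le3\sqrt{\iota Y_{T,i}}+4b\iota\rho_{T,i}\le B_{T,i}-C_i\rho_{T,i}.$$
These events do not involve $u$. Combining them with (11) finishes the proof. ∎

## C Regret Analysis of Global Optimization

### C.1 Auxiliary Lemmas

We control all model errors by one measure on paths. Define
$$\gamma_t(\tau)=\min\Big\{1,\sum_{e\in\tau}\gamma_t(e)\Big\},\qquad \nu_t(\tau)=(\mathbb P_t+\mathbb Q_t)(\tau)\,\gamma_t(\tau)^2,\qquad \bar\gamma_t(x)^2=\mathbb E_{\mathbb Q_t}[\gamma_t(\tau)^2\mid x\in\tau].$$
Let $\nu_t(x)=\sum_{\tau\ni x}\nu_t(\tau)$, and let $|\nu_t|$ be the total mass, so that $\sum_x\nu_t(x)=H|\nu_t|$. Note that $\gamma_t(e)\le\gamma_t(\tau)$ for $e\in\tau$. Put
$$K=HS^2A\iota^2 .$$

**Lemma C.1.** *On $\mathcal G_t$ the following hold. We drop the index $t$, and (b)–(d) hold at every pair.*

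- *(a) On every path, $\mathbb P\le2\mathbb Q+4\nu$ and $\mathbb Q\le2\mathbb P+4\nu$.*
- *(b) $(p-q)^2\le(p+q)\nu$ and $(p+q)\bar\gamma^2\le7\nu$.*
- *(c) If $0\le V\le H$ and $d=(P-P_t)V$, then $(p+q)d^2\le10H^2\nu$.*
- *(d) $|\bar\xi|\le H\bar\gamma$ and $|p-q-p\bar\xi|\le11H\nu$.*

*Moreover, $\sum_t|\nu_t|\lesssim K$ on the good event.*

*Proof.* Both $P(e)$ and $P_t(e)$ lie in the current interval, so each is at least $1-\gamma(e)$ times the other. Multiplying along a path shows that each of $\mathbb P(\tau)$ and $\mathbb Q(\tau)$ is at least $1-\gamma(\tau)$ times the other.

(a) If $\gamma(\tau)\le1/2$, the two probabilities are within a factor $2$. Otherwise both are at most $4\nu(\tau)$. Summing over paths through $x$ also gives
$$p+q\le3\min\{p,q\}+4\nu.\tag{12}$$

(b) The first claim follows from $|\mathbb P-\mathbb Q|\le\gamma(\mathbb P+\mathbb Q)$ and Cauchy–Schwarz. The second follows from (12), $q\bar\gamma^2\le\nu$, and $\bar\gamma\le1$.

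(c) Let $a(x)=\sum_{s'}(P+P_t)(e)\gamma(e)^2$. Cauchy–Schwarz gives $d^2\le2H^2a$, and we have $\min\{p,q\}\,a\le\nu$. Combine these with (12) and $d^2\le H^2$.

(d) The first claim follows from $|\xi(e)|\le\gamma(e)$. For the second, we show that on every path
$$\Big|\mathbb P(\tau)-\mathbb Q(\tau)-\mathbb Q(\tau)\sum_{e\in\tau}\xi(e)\Big|\le8H\nu(\tau).\tag{13}$$
If $\gamma(\tau)>1/2$, the left side is at most $2H(\mathbb P+\mathbb Q)(\tau)\le8H\nu(\tau)$.

Otherwise let $\xi'(e)=P(e)/P_t(e)-1=\xi(e)\overline P_t(e)/P_t(e)$. Since $1\le\overline P_t(e)/P_t(e)\le1+2\gamma(e)$, we have $|\xi'(e)|\le2\gamma(e)$ and $|\xi'(e)-\xi(e)|\le2\gamma(e)^2$. Therefore
$$\Big|\prod_{e\in\tau}(1+\xi'(e))-1-\sum_{e\in\tau}\xi(e)\Big|\le\exp(2\gamma(\tau))-1-2\gamma(\tau)+2\gamma(\tau)^2\le6\gamma(\tau)^2 .$$
The product equals $\mathbb P(\tau)/\mathbb Q(\tau)$, so (13) holds. Summing it over $\tau\ni x$ gives $|p-q-q\bar\xi|\le8H\nu$. By (b), $|p-q||\bar\xi|\le\sqrt7H\nu$, and (d) follows.

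**Total mass.** Let $\alpha_t=\sum_ep_t(x)\overline P_t(e)\gamma_t(e)^2$. Cauchy–Schwarz gives $\mathbb E_{\mathbb P}\gamma(\tau)^2\le H\alpha_t$.

For $\mathbb Q$, call an edge of $\tau$ *early* if the preceding edges have total $\gamma$ at most $1/2$. Either all edges are early, or the early ones have total $\gamma$ above $1/2$. In both cases $\gamma(\tau)^2\le4H\sum_{e\text{ early}}\gamma(e)^2$. The prefix before an early edge is at most twice as likely under $\mathbb Q$ as under $\mathbb P$. Hence $\mathbb E_{\mathbb Q}\gamma(\tau)^2\le8H\alpha_t$, and $|\nu_t|\le9H\alpha_t$.

Let $N_t(x)$ be the larger of $1$ and the number of visits to $x$ before episode $t$. An interval built from $N$ samples has $\sqrt{\overline P}-\sqrt{\underline P}\le4\sqrt{\iota/N}$, and so $\overline P\gamma^2\le64\iota/N$. Thus $\overline P_t(e)\gamma_t(e)^2\le128\iota/N_t(x)$, which also holds for the initial interval. By Lemma B.1,
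$$\sum_t\alpha_t\lesssim S\iota\Big(\sum_{t,x}\frac{\mathbb I_t(x)}{N_t(x)}+H\iota\Big)\lesssim S^2A\iota^2.\qquad∎$$

**Lemma C.2.** *Let $M=\sum_t\langle\mathbb I_t,(\ell_t-m_t)^2\rangle$. The following hold deterministically, also when the sums are stopped at any episode.*

- *(a) $M\le V_1+O(SA)$, and $M\le\sum_t\langle\mathbb I_t,(\ell_t-m)^2\rangle+O(SA\iota)$ for every $m\in[0,1]^{\mathcal X}$.*
- *(b) At every pair, $\big(\sum_t\mathbb I_tr_t\bar\xi_t/q_t\big)^2\lesssim S^3A^2\iota\,\big(SA+\sum_t\mathbb I_t\bar\xi_t^2/q_t^2\big)$.*
- *(c) $\sum_t\langle\mathbb I_t,r_t^2+c_t^2/2\rangle\le M+O(H^5\iota)$.*
- *(d) $|\nabla_{t,2}|\le2H^2$, $\Gamma_{t,2}^2\le4H^5\langle\mathbb I_t,r_t^2\rangle$, and $\sum_t\Gamma_{t,2}\lesssim M+H^5\iota$.*

*Proof.* (a) Squared loss on $[0,1]$ is $1/2$-exp-concave, so exponential weights has regret at most $2\log2$ against either expert (Cesa-Bianchi & Lugosi, 2006, Section 3.3). The running mean has squared-loss regret at most $1+\log T$ against any constant (Li et al., 2026a, Appendix F.2). The last-loss expert has total squared error at most $1+\sum_t|\ell_{t+1}(x)-\ell_t(x)|$. Sum over $x$.

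**Gradients.** Clearly $\nabla_{t,1}=2c_t$. Since $v_t(s')-P_tv_t(x)$ has mean zero under $P_t(x,\cdot)$,
$$\frac{\partial J_{t,2}}{\partial n(x')}(n_t)=2\sum_{e:\,h(x)<h(x')}q_t(e)\big(v_t(s')-P_tv_t(x)\big)\mathbb Q_t(x'\mid s').$$
In each layer, the weights $q_t(e)\mathbb Q_t(x'\mid s')$ sum to $q_t(x')$. Hence $|\nabla_{t,2}|\le2H^2$. Cauchy–Schwarz now gives
$$\Gamma_{t,1}^2\le4H\langle\mathbb I_t,c_t^2\rangle,\qquad \Gamma_{t,2}^2\le4H^5\langle\mathbb I_t,r_t^2\rangle.\tag{14}$$
In particular, $|\theta\Gamma_{t,j}|\le1/4$, so the weights $w_{t,j}$ stay positive.

**Potential.** Let $\Psi_t=\sum_x\|\zeta_t(x)\|^2_{\Sigma_t(x)^{-1}}+w_{t+1,1}+w_{t+1,2}$, so that $\Psi_0=2$. At a visited pair,
$$\|\zeta_t\|^2_{\Sigma_t^{-1}}\le\|\zeta_{t-1}\|^2_{\Sigma_{t-1}^{-1}}+2r_t\kappa_t+\|\phi_t\|^2_{\Sigma_t^{-1}},$$
and at the other pairs nothing changes.

The domain of (5) is a box containing $\ell_t$, so first-order optimality holds in each coordinate separately:
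$$r_t(x)\Big(\theta\sum_jw_{t,j}\nabla_{t,j}(x)-2\kappa_t(x)\Big)\ge0 .$$
Summing over the visited pairs gives $2\langle\mathbb I_t,r_t\kappa_t\rangle+\sum_j(w_{t+1,j}-w_{t,j})\le0$. At a visit, $\|\phi_t\|^2_{\Sigma_t^{-1}}=1-\det\Sigma_{t-1}/\det\Sigma_t$. Therefore
$$\Psi_T\le2+\sum_x\log\det\Sigma_T(x)\lesssim S^3A^2\iota .$$
The last step holds because each feature has at most $S^2A+1$ entries, all bounded by $HT/\epsilon_0$.

(b) The sum equals $(P,1)^\top\zeta_T$. Its square is at most $\|(P,1)\|^2_{\Sigma_T}\Psi_T$, and $\|(P,1)\|_2^2\le SA+1$.

(c), (d) From $w_{T+1,j}\le\Psi_T$ and $\log(1+y)\ge y-y^2$ for $|y|\le1/2$, we get
$$\sum_t\Gamma_{t,j}\le\theta\sum_t\Gamma_{t,j}^2+O(H^5\iota).$$
Since $\ell_t-m_t=r_t+c_t$, we have $M=\sum_t\langle\mathbb I_t,r_t^2+c_t^2\rangle-\sum_t\Gamma_{t,1}$. Together with (14), the case $j=1$ proves (c). The case $j=2$ and (c) then prove (d). ∎

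### C.2 Common Regret Analysis

The next lemma shows that the bonus covers the entire bias.

**Lemma C.3.** *On the good event, at every pair $x$,*
$$\Big|\sum_t\frac{p_t-q_t}{q_t}(r_t+d_t)\Big|\le C_x\rho_{T,x}.$$

*Proof.* Write $\rho=\rho_{T,x}\ge1$. Lemma C.1(b)–(d) gives
$$|(p_t-q_t)(r_t+d_t)-p_t\bar\xi_tr_t|\le(11+\sqrt{10})H\nu_t .$$
Up to $O(\rho HK)$, the sum is therefore $\sum_t\mathbb E_tX_t$, where $X_t=\mathbb I_tr_t\bar\xi_t/q_t$ and $|X_t|\le H\rho_{t,x}$.

By Lemma C.1(b),(d) and Lemma B.1,
$$\sum_t\mathbb I_t\bar\xi_t^2\le H^2\sum_t\mathbb I_t\bar\gamma_t^2\lesssim H^2K.$$
Lemma C.2(b) then gives $|\sum_tX_t|\lesssim\rho H\sqrt{S^3A^2\iota K}$. Lemma B.1 gives $|\sum_t(X_t-\mathbb E_tX_t)|\lesssim\rho H\sqrt{\iota K}$.

Since $H\le S$, all three terms are $O(\rho HS^3A^2\iota^2)$. Their constants do not depend on $C_x$, so a large enough constant in $C_x$ proves the claim. ∎

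**Lemma C.4.** *On the good event,*
$$\mathsf R_T\lesssim\iota\min_{j\in\{1,2\}}\sum_x\Big(\sum_t\big(z^{(j)}_{t,x}\big)^2\Big)^{1/2}+R_0 .$$

*Proof.* **Comparator.** Let $\pi$ be any policy. Mix $\pi$ and $P$ with uniform distributions, using weight $\alpha=1/(2T)$, to get $\pi^\circ$ and $P^\circ$. Put $u=q^{P^\circ,\pi^\circ}$. Then $P^\circ(e)\ge\alpha/S$, $|P^\circ(e)-P(e)|\le\alpha$, and $u(x)\ge\alpha^2/(SA)$.

On $\mathcal G_t$, every interval issued so far has $\overline P-P\ge1/T=2\alpha$. It also has either $\underline P=0$ or $P-\underline P\ge2\alpha$. Hence $\lambda_i(u)\ge\alpha^3/(2S^2A)\ge\epsilon_0$ for all $i\in I_t$, so $u\in\Omega_t$.

The path laws of $u$ and $q^{P,\pi}$ are within total variation distance $2H\alpha$. Their cumulative losses therefore differ by at most $H^2$.

**Decomposition.** We have
$$\mathbb E_tg_t=\mathsf{Adv}_t[n_t]+\frac{p_t}{q_t}(r_t+d_t),\qquad \mathsf{Adv}_t[n_t]+r_t+d_t=\ell_t+Pv_t-v_t .$$
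The flows $p_t$ and $q_t$ share the policy $\pi_t$, so both are orthogonal to $\mathsf{Adv}_t[n_t]$. By (1),
$$\langle q_t,\mathbb E_tg_t\rangle=\langle p_t,\ell_t\rangle-v_t(s_0),$$
$$\langle u,\mathbb E_tg_t\rangle=\langle u,\ell_t\rangle-v_t(s_0)+\langle u,(P-P^\circ)v_t\rangle+\Big\langle u,\frac{p_t-q_t}{q_t}(r_t+d_t)\Big\rangle .$$
Subtract and sum over $t$. The terms with $P-P^\circ$ total at most $H^2$. By Lemma C.3, the last terms total at most $\sum_xC_x\rho_{T,x}u(x)$, which the negative term of Lemma B.2 cancels. This holds for all $\pi$ simultaneously, so
$$\mathsf R_T\lesssim\iota\sum_{i\in I_T}\big(\sqrt{Z_{T,i}}+C_i\big).$$
There are $O(S^2A\iota)$ slack forms, and hence $\iota\sum_iC_i\lesssim R_0$.

**Slack forms.** Use (9), Cauchy–Schwarz, and $\sum_{e\in\tau}\gamma_t(e)^2\le H\gamma_t(\tau)^2$ to get
$$\sum_{i\text{ slack}}z_{t,i}^2\le4H^4\big(|\nu_t|+\langle\mathbb I_t,\bar\gamma_t^2\rangle\big).$$
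By Lemmas B.1 and C.1, the sum over $t$ is $O(H^5K)$. Thus $\iota\sum_{i\text{ slack}}\sqrt{Z_{T,i}}\lesssim\iota\sqrt{S^2A\iota H^5K}\le R_0$.

**Pair forms.** In each episode, only the smaller of $\Phi^{(1)}$ and $\Phi^{(2)}$ grows, and by at most $bSA$. They therefore never differ by more than $bSA$. So
$$\sum_x\sqrt{Z_{T,x}}\le\Phi^{(1)}_T+\Phi^{(2)}_T\le2\min_j\Phi^{(j)}_T+bSA .$$
Extending the sum in $\Phi^{(j)}_T$ to all episodes proves the lemma. ∎

### C.3 Proof of Theorem 4.1

We work on the good event and use $j=1$. Put $M'=M+H^5K$. Lemmas C.2(c), B.1, and C.1(a) give
$$\sum_t\langle\mathbb I_t+p_t+q_t,\ r_t^2+c_t^2\rangle\lesssim M'.\tag{15}$$
The path function $\sum_h(v_t(s_{h+1})-P_tv_t(x_h))^2$ is at most $H^3$ and has $\mathbb Q_t$-mean $J_{t,2}(n_t)$. By (8), (15), and Lemmas B.1 and C.1(a),
$$\sum_{t,x}\big(z^{(1)}_{t,x}\big)^2\lesssim M'+\sum_tJ_{t,2}(n_t).\tag{16}$$

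**From the forecast to the loss.** Convexity gives
$$J_{t,2}(n_t)\le J_{t,2}(\ell_t)-\langle q_t,r_t\nabla_{t,2}\rangle=J_{t,2}(\ell_t)+\mathbb E_t\Gamma_{t,2}+\langle p_t-q_t,r_t\nabla_{t,2}\rangle .$$
By Lemma C.1(b) and $|\nabla_{t,2}|\le2H^2$, the last term is at most $\langle p_t+q_t,r_t^2\rangle+H^5|\nu_t|$. By Lemmas C.2(d) and B.1,
$$\sum_t\mathbb E_t\Gamma_{t,2}\lesssim M'+\sqrt{\iota H^5M'}\lesssim M'.$$
Hence $\sum_tJ_{t,2}(n_t)\le\sum_tJ_{t,2}(\ell_t)+O(M')$.

**From the model to the true kernel.** Let $V=V^{P,\pi_t}(\cdot;\ell_t)$ and $d=(P-P_t)V$. By (2), $V=V^{P_t,\pi_t}(\cdot;\ell_t+d)$. A variance is at most the second moment about any center, so Lemma C.1(a) gives
$$J_{t,2}(\ell_t+d)\le\mathbb E_{\mathbb Q_t}\sum_h\big(V(s_{h+1})-PV(x_h)\big)^2\le2\mathsf T^{P,\pi_t}(\ell_t)+4H^3|\nu_t| .$$
By (3) and Lemma C.1(c), $J_{t,2}(d)\le10H^4|\nu_t|$. Since $J_{t,2}(\ell_t)\le2J_{t,2}(\ell_t+d)+2J_{t,2}(d)$, we obtain $\sum_tJ_{t,2}(\ell_t)\lesssim Q_{\rm tr}+H^4K$.

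**Conclusion.** Insert these bounds into (16), and apply Cauchy–Schwarz in Lemma C.4. As $\iota\sqrt{SAH^5K}\le R_0$,
$$\mathsf R_T\lesssim\iota\sqrt{SA(M+Q_{\rm tr})}+R_0.\tag{17}$$
We may assume $\mathsf R_T\ge0$. Apply Lemma C.2(a) with $m\equiv0$, with $m\equiv1$, and with the minimizer in $Q_\infty$. In the first two cases, use Lemma B.1 and $\sum_t\langle p_t,\ell_t\rangle=L^\star+\mathsf R_T$. Together with the path-length part of Lemma C.2(a), this gives
$$M\lesssim\min\{L^\star+\mathsf R_T,\ HT-L^\star,\ Q_\infty,\ V_1\}+SA\iota\le\Lambda+\mathsf R_T+SA\iota .$$
Solving (17) for $\mathsf R_T$ proves the first claim. By (3), $Q_{\rm tr}\le H(L^\star+\mathsf R_T)$, and solving again proves the second. ∎

### C.4 Proof of Theorem 4.2

The good event fails with probability at most $1/T$. Since $|\nu_t|\le2$, we have $\mathbb E\sum_t|\nu_t|\lesssim K$. Since $\mathsf R_T\le HT$, Lemma C.4 and Jensen's inequality give, for $j=1,2$,
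$$\mathrm{Reg}_T\lesssim\iota\sum_x\Big(\mathbb E\sum_t\big(z^{(j)}_{t,x}\big)^2\Big)^{1/2}+R_0.\tag{18}$$
We may assume $\mathrm{Reg}_T\ge0$. Let $G=\mathbb E\sum_t\langle p_t,\Delta\rangle$. Comparing with $\pi^\star$ and using (1) shows that $G\le\mathrm{Reg}_T+2\mathcal C$. Put $E=G+\mathcal C+H^3K$.

**The forecasts approach the mean.** Let $(f_t)$ be either $(m_t)$ or $(n_t)$. Lemma C.2(a),(c) gives
$$\sum_t\big\langle\mathbb I_t,(f_t-\mu)^2+2(\mu-f_t)(\ell_t-\mu)\big\rangle=\sum_t\big\langle\mathbb I_t,(\ell_t-f_t)^2-(\ell_t-\mu)^2\big\rangle\lesssim H^2K .$$
Given the past, $f_t$ is fixed, and $\ell'_t-\mu$ is centered and independent of the trajectory. The cross term therefore has expectation at least $-2\mathcal C$. It follows that $\mathbb E\sum_t\langle p_t,(f_t-\mu)^2\rangle\lesssim E$. With $o_t=\mu-n_t+d_t$, Lemma C.1(a),(c) gives
$$\mathbb E\sum_t\big(\langle q_t,c_t^2\rangle+\langle p_t,o_t^2\rangle\big)\lesssim E.\tag{19}$$

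**Separating the noise.** Write $\varepsilon_{t,h}=\varepsilon^\star_{t,h}+\eta_{t,h}$, where
$$\varepsilon^\star_{t,h}=(\ell'_t-\mu)(x_{t,h})+V^\star(s_{t,h+1})-PV^\star(x_{t,h}),$$
$$\eta_{t,h}=(\ell_t-\ell'_t+o_t)(x_{t,h})+(v_t-V^\star)(s_{t,h+1})-P(v_t-V^\star)(x_{t,h}).$$
For every policy $\pi$, we have $V^\star=V^{P,\pi}(\cdot;\mu-\Delta)$. By (2), $v_t-V^\star=V^{P,\pi_t}(\cdot;\Delta-o_t)$. Moreover, $Q^{P,\pi}(x;\Delta)=Q^{P,\pi}(x;\mu)-V^\star(s)\le H$. Expanding the square in (3) gives
$$\mathsf T^{P,\pi}(\Delta)\le2\big\langle q^{P,\pi},\Delta\,Q^{P,\pi}(\cdot;\Delta)\big\rangle\le2H\langle q^{P,\pi},\Delta\rangle.\tag{20}$$
Using (3) for $o_t$, together with (19) and (20), we obtain
$$\mathbb E\sum_{t,h}\eta_{t,h}^2\lesssim\mathcal C+\mathbb E\sum_t\big(\langle p_t,o_t^2\rangle+\mathsf T^{P,\pi_t}(\Delta-o_t)\big)\lesssim HE.\tag{21}$$

**Gap-independent bound.** We have $\mathbb E\sum_{t,h}(\varepsilon^\star_{t,h})^2\le\mathsf{Var}_{\max}T$. Equations (8), (18), (19), and (21) with $j=1$ give
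$$\mathrm{Reg}_T\lesssim\iota\sqrt{SA\big(\mathsf{Var}_{\max}T+H\mathcal C+H\,\mathrm{Reg}_T\big)}+R_0 .$$
Solving for $\mathrm{Reg}_T$ proves the first claim.

**Gap-dependent bound.** Take $j=2$ and let $z^\star_{t,x}=\sum_h\varepsilon^\star_{t,h}k_t(x,x_{t,h})$. Since $\sum_xk_t(x,x')^2\le2H$, equations (8), (19), and (21) imply
$$\mathbb E\sum_{t,x}\big(z^{(2)}_{t,x}-z^\star_{t,x}\big)^2\lesssim H^3E.\tag{22}$$
Put $\varsigma=H_{\rm cor}\sigma^2+\sigma^2_{\rm tr}\le H^2$, and condition on the past before $\ell'_t$ is drawn. The transition parts of $z^\star_{t,x}$ are martingale differences. The loss parts are centered given the trajectory, and their correlations cost at most a factor $H_{\rm cor}$. Hence the conditional second moment of $z^\star_{t,x}$ is at most
$$\sum_{x':\,h(x')\ge h(x)}p_t(x')\,k_t(x,x')^2\,\varsigma(x').$$
Jensen's inequality and two uses of Lemma C.1(a) give
$$p_t(x')k_t(x,x')^2\le2\,\mathbb E_{\mathbb Q_t}\big[\chi_{t,x}^2\mathbf 1[x'\in\tau]\big]+4\nu_t(x')\le4\,\mathbb E_{\mathbb P_t}\big[\chi_{t,x}^2\mathbf 1[x'\in\tau]\big]+12\nu_t(x').$$
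For $x=(s,a)$, we have $\mathbb E_{\mathbb P_t}\chi_{t,x}^2=p_t(x)(1-\pi_t(a\mid s))$. By the Markov property, the conditional second moment is thus at most
$$4\,\mathbb V^c(s)\,p_t(x)\big(1-\pi_t(a\mid s)\big)+12H^3|\nu_t| .$$
If $a\ne\pi^\star(s)$, bound $p_t(x)(1-\pi_t(a\mid s))$ by $p_t(s,a)$. If $a=\pi^\star(s)$, bound it by $\sum_{a'\ne\pi^\star(s)}p_t(s,a')$. Cauchy–Schwarz then gives
$$\iota\sum_x\Big(\mathbb E\sum_t(z^\star_{t,x})^2\Big)^{1/2}\lesssim\iota\sum_s\sum_{a\ne\pi^\star(s)}\Big(\mathbb V^c(s)\,\mathbb E\sum_tp_t(s,a)\Big)^{1/2}+\iota SA\sqrt{H^3K}\le\sqrt{UG}+R_0 .$$
Combine this with (18) and (22), and use $\iota\sqrt{SAH^6K}\le R_0$:
$$\mathrm{Reg}_T\lesssim\sqrt{(U+H^3SA\iota^2)(\mathrm{Reg}_T+\mathcal C)}+R_0 .$$
Solving for $\mathrm{Reg}_T$ proves the second claim. ∎

**Size of $\mathbb V^c$.** Apply (3) and (20) to the MDP started at $s$. They give $\mathsf T^{P,\pi}(\mu-\Delta)\le2H^2+4H^2$ for every $\pi$. Hence $\mathbb V^c(s)\le7H^2$, as stated in the introduction.

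## D Proofs of Regret Lower Bounds

We use the following result of Auer et al. (2002). For $T_0\ge N\ge2$, every $N$-armed bandit algorithm has pseudo-regret $\Omega(\sqrt{NT_0})$ over $T_0$ rounds on some Bernoulli instance.

*Proof of Theorem 5.1.* Let $L=\lfloor S/8\rfloor$ and $D=\lceil\log_AS\rceil$. In layers $h=0,\dots,D$, build a deterministic tree with $\lceil L/A^{D-h}\rceil$ reachable states in layer $h$. Its last layer has $N=LA\ge SA/16$ pairs, which we call arms. The remaining layers contain two disjoint chains, each of length $H-D-1\ge H/2$. This uses at most $2L+2H\le S$ states, and we pad with unreachable ones. All losses are zero unless specified below.

*Part 1.* Every arm leads to the first chain, so $Q_{\rm tr}=0$. During the first $T_0$ episodes, arm $i$ holds a Bernoulli loss with mean $\mu_i$. The loss is redrawn after the arm is pulled and is unchanged otherwise. The use of adaptivity to keep the path length small follows Bubeck et al. (2019).

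Then $L^\star,Q_\infty\le T_0$ and $V_1\le T_0+N\le2T_0$. The current loss of each arm has not yet been observed, so given the learner's observations it is Bernoulli with mean $\mu_i$. The learner therefore faces an ordinary Bernoulli bandit, and $\mathrm{Reg}_T\gtrsim\sqrt{NT_0}$ for some choice of means.

For $HT-L^\star$, set all unspecified losses to one instead of zero. The same argument applies.

*Part 2.* Arm $i$ leads to the second chain with probability $\mu_i$ and to the first otherwise. In every episode, each pair on the second chain has loss $\beta=\sqrt{w/(H^2T)}$. Then $V_1=0$, and both $Q_{\rm tr}$ and $\mathsf{Var}_{\max}T$ are at most $\beta^2H^2T=w$. The learner faces a Bernoulli bandit scaled by at least $\beta H/2$. Hence $\mathrm{Reg}_T\gtrsim\beta H\sqrt{NT}\gtrsim\sqrt{SAw}$ for some choice of means.

*Part 3.* Use the construction of Part 2 with $\beta=1$ for the first $T_0$ episodes and zero losses afterwards. Then $L^\star\le HT_0$, and $\mathrm{Reg}_T\gtrsim H\sqrt{SAT_0}$ for some choice of means. ∎
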